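# A Dichotomy for Linear Programs with Overlapping Cardinality Constraints of Bounded VC-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear programming becomes $\mathcal{NP}$-hard if one adds either many disjoint complementarity constraints or one large cardinality constraint. We show that, in bounded VC-dimension, overlapping constraints create no further source of hardness. More precisely, consider cardinality constraints whose index sets have bounded VC-dimension and each of which is a hyperclique of the conflict hypergraph. On a minor-closed class of conflict hypergraphs, such programs are strongly $\mathcal{NP}$-hard if the class contains one of the two families above. Otherwise, they are solvable in polynomial time and have extended formulations of polynomial size. The main step is a counting theorem: for fixed $\mu$ and $d$, a hypergraph with $n$ nodes, VC-dimension at most $d$, and no matching minor with $\mu$ edges has $n^{O(1)}$ maximal independent sets. This extends a theorem of Yolov from hyperedges of bounded size to bounded VC-dimension.

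## 1 Introduction

We study *Cardinality Constrained Linear Programs (CCLPs)*

$$\text{(CCLP)}\qquad \begin{aligned}\max_x\quad & c^\top x\\ \text{s.t.}\quad & Ax\le b,\\ & \|x_K\|_0\le k\quad\text{for all }(K,k)\in\mathcal K,\\ & x\ge 0,\end{aligned}$$

with rational data and variables indexed by $V:=\{1,\dots,n\}$. Each $(K,k)\in\mathcal K$ consists of an *index set* $K\subseteq V$ and an integer $0\le k<|K|$, and $\|x_K\|_0$ counts the nonzero variables in $K$.

A set $I\subseteq V$ is *independent* if $|I\cap K|\le k$ for all $(K,k)\in\mathcal K$, and *dependent* otherwise. The maximal independent sets are the *bases* $\mathcal B$. The minimal dependent sets are the *circuits* $\mathcal C$, and $\mathcal H=(V,\mathcal C)$ is the *conflict hypergraph*. Throughout, the hyperedges of a hypergraph are nonempty and none contains another.

We adopt the setting of Fischer and Pfetsch [12, Section 6.1], in which every constraint is a *hyperclique* of $\mathcal H$: for $(K,k)\in\mathcal K$, all $(k+1)$-subsets of $K$ are circuits. We then call $\mathcal K$ *simple*. This holds, for example, if all right hand sides $k$ are equal. Every hypergraph has the simple description $\{(C,|C|-1):C\in\mathcal C\}$.

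The feasible set of (CCLP) is

$$Q=\bigcup_{B\in\mathcal B}Q(B),\qquad Q(B):=\{x\ge0: Ax\le b,\ \operatorname{supp}(x)\subseteq B\},\tag{1.1}$$

so the problem is easy whenever the bases can be listed in polynomial time. On the other hand, two families without any overlap are well known to be hard:

- the *matching* $M_\mu$, given by $\mu$ disjoint complementarity constraints on $2\mu$ variables;
- the *balanced hyperclique* $U_\mu$, given by the single constraint $\|x\|_0\le\mu$ on $2\mu$ variables.

This article asks whether a pattern of overlaps can be hard without containing one of these two families.

### 1.1 Minors and VC-Dimension

Containment is meant in the sense of minors. Let $I$ be independent and $Z\subseteq V\setminus I$. The *minor* $\mathcal H(Z,I)$ has node set $Z$, and $X\subseteq Z$ is independent in it if and only if $X\cup I$ is independent in $\mathcal H$. In terms of (CCLP), the variables in $I$ are treated as nonzero and those outside $Z\cup I$ are fixed to zero. These are the two decisions made by neighborhood branching [12]. A class of hypergraphs is *minor-closed* if it is closed under isomorphisms and minors.

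The *traces* of a set family on a set $Y$ are the intersections of its members with $Y$. The *VC-dimension* of the family is the largest size of a set $Y$ on which it has $2^{|Y|}$ traces. The VC-dimension of $\mathcal H$ is that of $\mathcal C$.

A bound on the VC-dimension restricts how sets overlap, but not how large they are. For instance, the index sets of $\mathcal K$ have bounded VC-dimension in each of the following cases:

- every variable occurs in a bounded number of constraints;
- any two constraints share a bounded number of variables;
- the index sets are time intervals, or are cut out by balls or half-spaces in fixed dimension.

### 1.2 Literature Overview

Hardness for matchings is the $\mathcal{NP}$-completeness of the linear complementarity problem, due to Chung [8]. Programs with one cardinality constraint were studied by Bienstock [6] and by de Farias and Nemhauser [9]. Fischer and Pfetsch [12] introduced the conflict hypergraph framework for overlapping constraints. They proved hardness for paths and cycles, and polynomial solvability for co-triangulated hypergraphs.

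For graphs, the number of bases is well understood. Farber [10], Balas and Yu [5], and Alekseev [1] showed that it is polynomial if induced matchings have bounded size. The result closest to ours is due to Yolov [19]: a hypergraph with no $M_\mu$ minor and hyperedges of size at most $r$ has polynomially many bases, for fixed $\mu$ and $r$. His exponent is exponential in $r$. In later work on the associated width parameter, he notes that it is unclear whether the size restriction is needed [20].

Bases can be listed in time quasi-polynomial in the size of input and output, by Fredman and Khachiyan [13]. Under the Exponential Time Hypothesis, polynomial time is impossible in general, by Kobayashi et al. [15]. It is possible for bounded edge-intersections, by Boros et al. [7], and more generally for bounded VC-dimension, by Mary [16]. These results do not tell when the output is small.

### 1.3 Contribution of this Article

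We prove that a hypergraph of VC-dimension at most $d$ with no $M_\mu$ minor has at most $n^{\eta}$ bases, where $\eta$ depends only on $\mu$ and $d$ (Theorem 6.2). From this, we derive a dichotomy for simple systems whose index sets have bounded VC-dimension (Theorem 7.3). On a minor-closed class, (CCLP) is polynomially solvable if the class omits some matching and some balanced hyperclique, and it is strongly $\mathcal{NP}$-hard otherwise.

The proof starts from the idea of Alekseev and Yolov to encode a basis by exchanges of nodes. With large circuits, a long sequence of exchanges need not yield a matching minor, because one circuit may meet all of them. We control the two sides of an exchange separately. For the nodes that leave the basis, we use a covering lemma (Section 2). For the nodes that enter, we assume a sparsity condition.

Section 3 contains a compactness argument that bounds the number of exchanges. Section 4 uses it to obtain short descriptions of bases under the sparsity condition. In Section 5, we show that the condition holds on a random sample of the nodes, for all bases at once. A recursion from $n$ to $\sqrt n$ nodes completes the count in Section 6, and Section 7 treats (CCLP).

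## 2 Preliminaries

**Notation 2.1.** For integers $\mu,d\ge1$, let $\mathfrak F(\mu,d)$ be the class of hypergraphs of VC-dimension at most $d$ without a minor isomorphic to $M_\mu$. We write $X+v$ for $X\cup\{v\}$ and $X-v$ for $X\setminus\{v\}$. A set is *covered by $g$ members* of a family if it lies in the union of at most $g$ of them.

The circuits of $\mathcal H(Z,I)$ are traces of $\mathcal C$ on $Z$. This gives the first statement below, and the others follow from the definitions.

**Observation 2.2.**

*(i) The class $\mathfrak F(\mu,d)$ is minor-closed.*

*(ii) If $B$ is a basis and $Z\subseteq V$, then $B\cap Z$ is a basis of $\mathcal H(Z,B\setminus Z)$.*

*(iii) Let $\{v_1,w_1\},\dots,\{v_\mu,w_\mu\}$ be disjoint pairs outside a set $I$. Suppose that each $I\cup\{v_i,w_i\}$ is dependent, and that adding one node of every pair to $I$ always gives an independent set. Then $\mathcal H$ has an $M_\mu$ minor.*

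We use three standard facts.

**Lemma 2.3** (Sauer [18], Assouad [3], Haussler and Welzl [14]). *Let $\mathcal S$ be a family of subsets of a finite set $P$, of VC-dimension at most $d$.*

*(i) $\mathcal S$ has at most $(s+1)^d$ traces on any set of size $s$.*

*(ii) The dual family, consisting of the sets $\{S\in\mathcal S:v\in S\}$ for $v\in P$, has VC-dimension less than $2^{d+1}$.*

*(iii) For every $\varepsilon>0$ and every probability distribution on $P$, some subset of $P$, of size bounded in terms of $d$ and $\varepsilon$, meets all members of probability at least $\varepsilon$.*

The next lemma is a weak form of Matoušek's $(p,q)$-theorem [17]. We include a short proof, which follows the duality method of Alon and Kleitman [2].

**Lemma 2.4.** *There are integers $g$ and $p$, depending only on $\mu$ and $d$, with the following property. Let $\mathcal S$ have VC-dimension at most $d$, and let $P$ be a finite set that is not covered by $g$ members of $\mathcal S$. Then some subset of $P$ of size at most $p$ is not covered by $\mu$ members of $\mathcal S$.*

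*Proof.* We may assume that $\mathcal S\ne\emptyset$ and, passing to traces, that its members are subsets of $P$. By the minimax theorem, one of two cases occurs.

In the first case, there is a distribution on $\mathcal S$ under which every point of $P$ is covered with probability at least $1/(2\mu)$. Applying Lemma 2.3 (iii) to the dual family gives a cover of $P$ whose size is bounded in terms of $\mu$ and $d$. We take $g$ to be this bound, which excludes the case.

In the second case, there is a distribution on $P$ under which every member has probability at most $1/(2\mu)$. The complements of unions of $\mu$ members then have probability at least $1/2$. They have at most $(s+1)^{d\mu}$ traces on $s$ points, and hence bounded VC-dimension. Lemma 2.3 (iii) gives a set of bounded size that meets all of them. □

## 3 Exchange Schemes

In this section, we isolate the combinatorial argument that bounds the length of our encoding. No hypergraph is involved yet. Fix positive integers $\mu$, $p$, and $\delta$.

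Consider a finite or infinite sequence of *phases* $1,2,\dots$. Each phase has between $1$ and $p$ *exchanges*, and each exchange has its own associated *insertion*. Exchanges and insertions are called *moves*. A *scenario* is a finite set of moves from distinct phases. For a scenario $\sigma$, let $\sigma_{<j}$ be the set of its moves before phase $j$.

**Definition 3.1.** A *scheme* specifies a family $\Sigma$ of *valid* scenarios and, for each phase $j$, a family $\tau_j\subseteq\Sigma_{j-1}$ of *triggers*. Here, $\Sigma_j$ denotes the valid scenarios with no move after phase $j$. We require:

- **(S1)** $\Sigma$ is closed under subsets, and every phase has a trigger with fewer than $\delta$ moves.
- **(S2)** Let $\sigma\in\Sigma_{j-1}$ and let $e$ be a move of phase $j$. If $e$ is an exchange, or if no subset of $\sigma$ lies in $\tau_j$, then $\sigma+e$ is valid.
- **(S3)** If $\sigma\in\tau_j$, and $\sigma'\in\Sigma_{j-1}$ arises from $\sigma$ by replacing some exchanges with their insertions and adding further insertions, then $\sigma'\in\tau_j$.

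A *pattern* consists of phases $j_1<\dots<j_\mu$ and a scenario $\sigma$, with no move in these phases or after $j_\mu$, such that:

- **(P1)** $\sigma\cup E$ is valid for every scenario $E$ consisting of exchanges of the phases $j_1,\dots,j_\mu$;
- **(P2)** $\sigma_{<j_i}\in\tau_{j_i}$ for $i=1,\dots,\mu$.

**Lemma 3.2.** *There is an integer $h=h(\mu,p,\delta)$ such that every scheme with $h$ phases has a pattern.*

*Proof.* We first consider a scheme with infinitely many phases. Call a phase *$(\theta,s)$-active* if it has a trigger with at most $s$ moves after phase $\theta$. By (S1), all phases are $(0,\delta-1)$-active, and no phase is $(\theta,-1)$-active. Let $s\ge0$ be smallest such that, for some $\theta$, infinitely many phases are $(\theta,s)$-active.

Fix this $\theta$ and choose a witnessing trigger $\sigma_j$ for each of these phases $j$. There are finitely many scenarios on the first $\theta$ phases. Hence, for all $j$ in some infinite set $G$, the triggers $\sigma_j$ have the same restriction $\kappa$ to the first $\theta$ phases.

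Set $j_0:=\theta$. We choose $j_1,\dots,j_\mu$ successively. Given $j_{i-1}$, the minimality of $s$ provides $\theta_i\ge j_{i-1}$ such that

$$\text{no phase after }\theta_i\text{ is }(j_{i-1},s-1)\text{-active}.\tag{3.1}$$

For the same reason, some $j_i\in G$ with $j_i>\theta_i$ is not $(\theta_i,s-1)$-active. Its trigger $\sigma_{j_i}$ has at most $s$ moves after $\theta$ and at least $s$ moves after $\theta_i$. Thus, $\sigma_{j_i}\setminus\kappa$ consists of $s$ moves, all strictly between $\theta_i$ and $j_i$. Let $\pi_i$ arise from these moves by replacing all exchanges with their insertions, and put

$$\sigma:=\kappa\cup\pi_1\cup\dots\cup\pi_\mu .$$

To verify (P1), start from the valid scenario $\kappa$ and add the remaining moves of $\sigma\cup E$ in the order of their phases. By (S2), an exchange preserves validity. When an insertion of $\pi_i$ is added, the current scenario has at most $s-1$ moves after $j_{i-1}$. By (3.1), none of its subsets is a trigger for the phase of this insertion, so (S2) applies again. Property (P2) now follows from (S3).

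Finally, the finite schemes without a pattern form a tree, in which the parent of a scheme is obtained by dropping its last phase. If the moves of each phase are numbered consecutively, each level of this tree is finite. An infinite branch would define an infinite scheme without a pattern. By König's lemma, the tree is finite. □

## 4 Predicting a Basis

Throughout this section, let $\mathcal H\in\mathfrak F(\mu,d)$ have $n\ge2$ nodes, and fix $\delta\ge1$. Take $g$ and $p$ from Lemma 2.4 and $h=h(\mu,p,\delta)$ from Lemma 3.2.

**Definition 4.1.** Let $B$ be a basis. A set $W\subseteq V\setminus B$ is *$\delta$-sparse for $B$* if every circuit $C\subseteq B\cup W$ with $|C\cap W|\le h$ satisfies $|C\cap W|\le\delta$.

Fix a basis $B=\{u_1,\dots,u_r\}$, in any order, and a $\delta$-sparse set $W$. Put $B_t:=\{u_1,\dots,u_t\}$. Our goal is a rule with a short description that, given $B_t$, rejects all nodes of $W$ and accepts $u_{t+1}$.

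### 4.1 The Thinning Procedure

We run through $B$ backwards and discard every node that is not needed to exclude the nodes of $W$. When the needed nodes become hard to describe, we introduce exchanges, which provide new ways to exclude nodes.

The procedure works in phases. Phase $j$ produces an index $t_j$, a set $F_j\subseteq B$ of *fixed* nodes, the set $I_j:=F_j\cup B_{t_j}$, and a set $W_j\subseteq W$. Initially, $t_0=r$, $F_0=\emptyset$, and $W_0=W$. The sets $F_j$ will increase, while $I_j$ and $W_j$ will decrease.

Every phase $j$ except the last also produces a set $P_j\subseteq B$, with a *partner* $w(v)\in W$ for each $v\in P_j$. Each $v\in P_j$ defines two moves of phase $j$. The exchange adds $w(v)$ and removes $v$, and the insertion only adds $w(v)$. For a scenario $\sigma$ and $X\subseteq B$, let $\sigma(X)$ be the result of applying all moves of $\sigma$ to $X$.

We declare $\sigma$ valid if, for every nonempty $\sigma'\subseteq\sigma$, the set $\sigma'(I_j)$ is independent, where $j$ is the latest phase in $\sigma'$. Since the sets $I_j$ decrease,

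$$\sigma(X)\text{ is independent for all }\sigma\in\Sigma_j\text{ and }X\subseteq I_j.\tag{4.1}$$

We say that $\sigma$ *blocks $w$ at $X$* if $\sigma(X)+w$ is dependent. Phase $j$ consists of three steps.

**Step 1: Discarding nodes.** Put $I(t_{j-1}):=I_{j-1}$. For $t=t_{j-1},t_{j-1}-1,\dots,1$, define $I(t-1)$ as follows.

- If $u_t\in F_{j-1}$, put $I(t-1):=I(t)$.
- Otherwise, if every $w\in W_{j-1}$ is blocked at $I(t)-u_t$ by some $\sigma\in\Sigma_{j-1}$, put $I(t-1):=I(t)-u_t$.
- Otherwise, put $I(t-1):=I(t)$ and call $u_t$ *critical*. Choose a partner $w(u_t)\in W_{j-1}$ that no $\sigma\in\Sigma_{j-1}$ blocks at $I(t)-u_t$.

Let $P(t)$ be the set of critical nodes of this phase with index greater than $t$. Then $I(t)=F_{j-1}\cup P(t)\cup B_t$. The procedure maintains the invariant

$$\text{every }w\in W_{j-1}\text{ is blocked at }I(t)\text{ by some }\sigma\in\Sigma_{j-1},\tag{4.2}$$

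which holds initially because $B$ is a basis. Define

$$\mathcal S(t):=\{C\cap B: C\in\mathcal C,\ C\subseteq I(t)\cup W,\ |C\cap W|\le\delta\},\qquad g_j:=2^{|\Sigma_{j-1}|}\,g .$$

We stop at the first $t\ge0$ for which $P(t)$ is not covered by $g_j$ members of $\mathcal S(t)$, and put $t_j:=t$.

If this never happens, then phase $j$ is the last one. We put $t_j:=0$ and $F_j:=I(0)$, and the procedure ends. In this case, $F_j$ is the union of $F_{j-1}$ and at most $g_j$ members of $\mathcal S(0)$.

**Step 2: Selecting moves.** Put $I_j:=I(t_j)$. The *type* of $v\in P(t_j)$ is the set of all $\sigma\in\Sigma_{j-1}$ that block $w(v)$ at $I_j$. It is nonempty by (4.2). By the choice of $g_j$, the nodes of some type $\tau_j$ are not covered by $g$ members of $\mathcal S(t_j)$. Lemma 2.4 gives a set $P_j$ of at most $p$ nodes of this type such that

$$P_j\text{ is not covered by }\mu\text{ members of }\mathcal S(t_j).\tag{4.3}$$

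Put $W_j:=W_{j-1}\setminus\{w(v):v\in P_j\}$, so that moves of different phases add different nodes. By the choice of partners,

$$\sigma(I_j-v)+w(v)\text{ is independent for all }v\in P_j\text{ and }\sigma\in\Sigma_{j-1}.\tag{4.4}$$

For $v\in P_j$ and $\sigma\in\tau_j$, choose a circuit $C(v,\sigma)\subseteq\sigma(I_j)+w(v)$. It contains $w(v)$ by (4.1), and it contains $v$ by (4.4). It has at most $j$ nodes in $W$, so sparsity gives

$$|C(v,\sigma)\cap W|\le\delta\qquad\text{if }j\le h.\tag{4.5}$$

**Step 3: Fixing nodes.** We have $t_j<t_{j-1}$, since $P(t_{j-1})=\emptyset$. The set $P(t_j+1)$ is covered by $g_j$ members of $\mathcal S(t_j+1)$. Add these members to $F_{j-1}$. Then add $u_{t_j+1}$ if it belongs to $I_j$, and remove it otherwise. Finally, add all sets $C(v,\sigma)\cap B$ from Step 2. The result is $F_j$. By construction,

$$F_{j-1}\cup P(t_j)\subseteq F_j\subseteq I_j,\tag{4.6}$$

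so indeed $I_j=F_j\cup B_{t_j}$. Note that (4.6) also holds for the last phase.

### 4.2 The Number of Phases

**Lemma 4.2.** *The procedure has at most $h$ phases.*

*Proof.* Otherwise, Steps 2 and 3 are carried out in each of the phases $1,\dots,h$. We claim that these phases form a scheme with triggers $\tau_j$.

Validity is closed under subsets by definition. For $v\in P_j$ and $\sigma\in\tau_j$, keep only those moves of $\sigma$ that add a node of $C(v,\sigma)$. The resulting scenario still blocks $w(v)$ at $I_j$, and it has fewer than $\delta$ moves by (4.5). This proves (S1). For exchanges, (S2) follows from (4.4). For insertions, it holds because all nodes of $P_j$ have type $\tau_j$. Finally, the changes allowed in (S3) only enlarge $\sigma(I_j)$.

By Lemma 3.2, there is a pattern $j_1<\dots<j_\mu$ with scenario $\sigma$. For $i=\mu,\mu-1,\dots,1$, choose

$$v_i\in P_{j_i}\setminus(C_{i+1}\cup\dots\cup C_\mu),\qquad w_i:=w(v_i),\qquad C_i:=C(v_i,\sigma_{<j_i}).$$

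The circuit $C_i$ is defined because of (P2). The node $v_i$ exists by (4.3): for $l>i$, we have $C_l\subseteq I_{j_i}\cup W$, and therefore $C_l\cap B\in\mathcal S(t_{j_i})$ by (4.5).

We check that $C_i$ avoids $v_l$ and $w_l$ for $l\ne i$. If $l<i$, it avoids $v_l$ by the choice of $v_l$. If $l>i$, it avoids $v_l$ because $C_i\cap B\subseteq F_{j_i}$, and fixed nodes never become critical. It avoids $w_l$ because $\sigma$ has no move in phase $j_l$. Hence, the pairs $\{v_i,w_i\}$ are disjoint, and with

$$I:=(C_1\cup\dots\cup C_\mu)\setminus\{v_1,w_1,\dots,v_\mu,w_\mu\},$$

each set $I\cup\{v_i,w_i\}$ contains $C_i$ and is dependent.

Moreover, $C_i-w_i\subseteq\sigma(I_{j_\mu})$. Indeed, $C_i\cap B$ lies in $F_{j_i}\subseteq I_{j_\mu}$. It avoids the nodes removed by $\sigma_{<j_i}$ by definition, and later moves remove no node of $F_{j_i}$.

Now select one node from each pair, and let $E$ consist of the exchanges of those $v_i$ for which $w_i$ is selected. Then $I$ and the selected nodes lie in $(\sigma\cup E)(I_{j_\mu})$, which is independent by (P1) and (4.1). Observation 2.2 (iii) gives an $M_\mu$ minor, a contradiction. □

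### 4.3 Predictors

**Proposition 4.3.** *There is an integer $\alpha=\alpha(\mu,d,\delta)$ with the following property. Every $\mathcal H\in\mathfrak F(\mu,d)$ with $n\ge2$ nodes has a family $\Phi$ of at most $n^\alpha$ maps $\varphi:2^V\to2^V$ such that, for every ordered basis $B=\{u_1,\dots,u_r\}$ and every $W$ that is $\delta$-sparse for $B$, some $\varphi\in\Phi$ satisfies*

$$W\subseteq\varphi(B_t)\quad(0\le t\le r),\qquad u_{t+1}\notin\varphi(B_t)\quad(0\le t<r).\tag{4.7}$$

*Proof.* A list of pairs $(R,\theta)$, with $R\subseteq V$ and $\theta\in\{0,\dots,n+1\}$, defines the map

$$\varphi(X):=\{y\in V: R\cup X\cup\{y\}\text{ is dependent for some listed }(R,\theta)\text{ with }|X|<\theta\}.$$

Run the procedure for $B$ and $W$, and list the following pairs:

(a) $(\sigma(F_j),t_{j-1})$ for every phase $j$ and every $\sigma\in\Sigma_{j-1}$;

(b) $(C-w,n+1)$ for every node $w$ deleted from $W$ in Step 2, where $C\subseteq B+w$ is a circuit;

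(c) $(\emptyset,n+1)$.

First, $u_{t+1}\notin\varphi(B_t)$. In (b) and (c), this holds because $R\subseteq B$. In (a), the scenario $\sigma$ removes no node of $B_{t_{j-1}}$. For $t<t_{j-1}$, we thus have $\sigma(F_j)\cup B_{t+1}\subseteq\sigma(I_{j-1})$, which is independent by (4.1).

Next, let $w\in W$. If $t=r$, or if $w$ was deleted in Step 2, then $w\in\varphi(B_t)$ by (c) or (b). Otherwise, choose $j$ with $t_j\le t<t_{j-1}$. By (4.2), some $\sigma\in\Sigma_{j-1}$ blocks $w$ at the set $I(t)$ of phase $j$. By (4.6), $I(t)\subseteq F_j\cup B_t$. Hence, $\sigma(F_j)\cup B_t\cup\{w\}$ is dependent, and $w\in\varphi(B_t)$.

It remains to count. By Lemma 4.2, there are at most $h$ phases, and $|\Sigma_j|\le(2p+1)^j$. The list therefore has bounded length. Each listed set $R$ arises from $\emptyset$ by a bounded number of operations, each of which adds a circuit, adds a node, or removes a node. These bounds depend only on $\mu$, $d$, and $\delta$. Since $|\mathcal C|\le(n+1)^d$, there are at most $n^\alpha$ such lists for a suitable $\alpha$. We let $\Phi$ consist of their maps. □

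If all circuits have size at most $\delta$, we may take $W=V\setminus B$, and Proposition 4.3 already bounds the number of bases. For large circuits, we first have to find sparse sets.

## 5 Sampling the Nodes

Sparsity concerns the sets $C\setminus B$ of size at most $h$. There may be too many of them for a direct union bound, because $h$ depends on $\delta$. We show that they lie in few small sets, with an exponent that does not depend on $h$.

**Lemma 5.1.** *There is an integer $\ell=\ell(\mu,d)$ such that the following holds for every $h\in\mathbb N$ and all $n\ge n_0(\mu,d,h)$. Every $\mathcal H\in\mathfrak F(\mu,d)$ with $n$ nodes has a family $\mathcal Z$ of at most $(n+1)^{d+\ell}$ sets, each of size at most $2n^{1/10}$, such that every set $C\setminus B$ with $C\in\mathcal C$, $B\in\mathcal B$, and $|C\setminus B|\le h$ lies in a member of $\mathcal Z$.*

*Proof.* Take $\alpha$ and $\Phi$ from Proposition 4.3 for $\delta=d$. Put $s:=20\alpha+1$ and $q:=\lceil n^{1/20}\rceil$, and choose $\ell\ge s$ with

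$$(\ell+1)^d\,(s/\ell)^{d+1}<1.\tag{5.1}$$

Fix a circuit $C$, and let $\mathcal D$ be the family of all sets $C\setminus B$ with $B\in\mathcal B$ and $|C\setminus B|\le h$. Call $S\subseteq C$ *$0$-rich* if it lies in a member of $\mathcal D$. For $i\ge1$, call $S$ *$i$-rich* if $S+z$ is $(i-1)$-rich for at least $q^2$ nodes $z\in C\setminus S$.

We first show that $\emptyset$ is not $\ell$-rich. Otherwise, there is a rooted tree of depth $\ell$ in which every inner vertex has $q^2$ children, labeled by distinct nodes of $C$, with the following property. For each leaf, the labels $z_1,\dots,z_\ell$ on its path are distinct, and there is a basis $B$ with $z_1,\dots,z_\ell\notin B$ and $|C\setminus B|\le h$. We fix such a basis for every leaf.

Independently at each inner vertex, keep a uniformly random set of $q$ children. Call a leaf *clean* if its entire path is kept and all other kept children of vertices on the path have labels in its basis. The path is kept with probability $q^{-\ell}$. Given this, each of these other children is kept with probability at most $1/q$, and at most $h\ell$ of them have labels outside the basis. For large $n$, the expected number of clean leaves is thus at least $q^{2\ell}\cdot q^{-\ell}/2$. Fix an outcome with at least $q^\ell/2$ clean leaves, and order the kept children of every vertex.

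Consider a clean leaf, with labels $z_1,\dots,z_\ell$ and basis $B$. The circuits have at most $(\ell+1)^d$ traces on $\{z_1,\dots,z_\ell\}$. A random $s$-subset of this set contains a given trace of size greater than $d$ with probability at most $(s/\ell)^{d+1}$. By (5.1), some $s$-subset $W$ contains no such trace. Every circuit in $B\cup W$ then has at most $d$ nodes in $W$, so $W$ is $d$-sparse for $B$.

Order $B$ so that it begins with the labels of the kept siblings preceding $z_1$, then those preceding $z_2$, and so on, omitting repetitions. Choose $\varphi\in\Phi$ satisfying (4.7). The leaf can be recovered from $\varphi$, the set of levels $i$ with $z_i\in W$, and the position of the chosen child at each of the other $\ell-s$ levels. To do so, descend from the root and collect the labels of the preceding siblings in a set $X$. At a level with $z_i\in W$, scan the kept children in order, skipping labels already in $X$. If the current label lies in $\varphi(X)$, it is $z_i$. Otherwise, add it to $X$. Consequently,

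$$q^\ell/2\le n^\alpha\,2^\ell\,q^{\ell-s}.$$

Since $q^s\ge n^{\alpha+1/20}$, this is false for large $n$. Hence, $\emptyset$ is not $\ell$-rich.

For every $S\subseteq C$ with $|S|<\ell$ that is not $(\ell-|S|)$-rich, define

$$Z(C,S):=S\cup\{z\in C\setminus S: S+z\text{ is }(\ell-|S|-1)\text{-rich}\}.$$

Its size is at most $\ell+q^2\le2n^{1/10}$ for large $n$. Given $D\in\mathcal D$, choose a largest $S\subseteq D$ with $|S|\le\ell$ that is not $(\ell-|S|)$-rich. The empty set qualifies, so $S$ exists. Since $S$ is $0$-rich, we have $|S|<\ell$, and maximality gives $D\subseteq Z(C,S)$. We let $\mathcal Z$ consist of all sets $Z(C,S)$. There are at most $(n+1)^d$ choices for $C$ and at most $(n+1)^\ell$ for $S$. □

**Proposition 5.2.** *There is an integer $\beta=\beta(\mu,d)$ with the following property. Let $\mathcal H\in\mathfrak F(\mu,d)$ have $n$ nodes, and let $Y$ contain each node independently with probability $n^{-1/5}$. With probability $1-o(1)$ as $n\to\infty$, uniformly in $\mathcal H$, the bases have at most $n^\beta$ traces on $Y$.*

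*Proof.* Take $\ell$ from Lemma 5.1 and put $\delta:=10(d+\ell)$. Let $h$, $\Phi$, and $\beta:=\alpha(\mu,d,\delta)$ be as in Section 4 for this $\delta$. Apply Lemma 5.1 with this $h$. The probability that some $Z\in\mathcal Z$ has more than $\delta$ nodes in $Y$ is at most

$$(n+1)^{d+\ell}\,\bigl(2n^{1/10}\,n^{-1/5}\bigr)^{\delta+1}=o(1).$$

Suppose that this does not happen. Let $B$ be any basis and put $W:=Y\setminus B$. If a circuit $C\subseteq B\cup W$ has at most $h$ nodes in $W$, then $C\cap W=C\setminus B$ lies in $Y\cap Z$ for some $Z\in\mathcal Z$. Thus, $W$ is $\delta$-sparse for $B$.

Order $B$ so that it begins with $B\cap Y$ in increasing order, and take $\varphi\in\Phi$ satisfying (4.7). Starting with $X=\emptyset$, scan $Y$ in increasing order and add $y$ to $X$ whenever $y\notin\varphi(X)$. The result is $B\cap Y$. Hence, there are at most $|\Phi|\le n^\beta$ traces. □

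## 6 The Number of Bases

Few traces on a sample do not by themselves bound the size of a family, since its members could differ on a small set that the sample misses. The following lemma shows that this is the only difficulty.

**Lemma 6.1.** *For every positive integer $\beta$, there is an integer $\gamma$ with the following property. Let $\mathcal F\subseteq2^V$ and $N\ge1$. Suppose that, for every $Z\subseteq V$ with $|Z|\le\sqrt n$, at most $N$ members of $\mathcal F$ have the same trace on $V\setminus Z$. Let $Y$ be as in Proposition 5.2. If $|\mathcal F|>n^\gamma N$, then $\mathcal F$ has more than $n^\beta$ traces on $Y$ with probability $1-o(1)$, uniformly in $\mathcal F$ and $N$.*

*Proof.* Put $\lambda:=\lceil n^{1/10}\rceil$ and $a:=10\beta+1$, and choose $\gamma$ such that $n^\gamma\ge2n^\beta(2n^{2\beta+1})^a$ for all $n\ge2$. Let $Y_1,\dots,Y_{a\lambda}$ be independent samples, each containing every node independently with probability $n^{-1/3}$. For large $n$, we have $a\lambda n^{-1/3}\le n^{-1/5}$, so we may assume that $Y$ contains their union. Let $\mathcal P_i$ be the partition of $\mathcal F$ by traces on $Y_1\cup\dots\cup Y_i$.

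Call a node *balanced* for $\mathcal G\subseteq\mathcal F$ if at least $|\mathcal G|/(2n)$ members of $\mathcal G$ contain it and at least $|\mathcal G|/(2n)$ do not. At least half of the members of $\mathcal G$ agree with the majority on all unbalanced nodes. Therefore, if $|\mathcal G|>2N$, more than $\sqrt n$ nodes are balanced. A fresh sample misses all of them with probability at most $\exp(-n^{1/6})$.

By a union bound, the following holds with probability $1-o(1)$: for every $i<a\lambda$ with $|\mathcal P_i|\le n^\beta$, each class of $\mathcal P_i$ of size greater than $2N$ has a balanced node in $Y_{i+1}$. Assume this, and suppose that $\mathcal F$ has at most $n^\beta$ traces on $Y$. Then every $\mathcal P_i$ has at most $n^\beta$ classes.

Let $i\le(a-1)\lambda$ and let $\mathcal G\in\mathcal P_i$ have more than $2Nn^\beta$ members. Its largest subclass $\mathcal G^*\in\mathcal P_{i+\lambda}$ has at least $|\mathcal G|/n^\beta>2N$ members. In each of the $\lambda$ intermediate steps, a balanced node splits the class containing $\mathcal G^*$. The side not containing $\mathcal G^*$ has at least $|\mathcal G|/(2n^{\beta+1})$ members. These $\lambda$ sides are disjoint, and each is a union of classes of $\mathcal P_{i+\lambda}$. Thus, $\mathcal G$ contains $\lambda$ classes of $\mathcal P_{i+\lambda}$, each of size at least $|\mathcal G|/(2n^{2\beta+1})$.

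By the choice of $\gamma$, this step can be applied for $a$ rounds, starting from $\mathcal F$. It yields $\lambda^a>n^\beta$ classes of $\mathcal P_{a\lambda}$, a contradiction. □

**Theorem 6.2.** *For all $\mu,d\ge1$, there is a number $\eta=\eta(\mu,d)$ such that every hypergraph with $n\ge2$ nodes, VC-dimension at most $d$, and no $M_\mu$ minor has at most $n^\eta$ bases.*

*Proof.* Let $N(n)$ be the largest number of bases of a hypergraph in $\mathfrak F(\mu,d)$ with $n$ nodes. Consider such a hypergraph and a set $Z$ of $\lfloor\sqrt n\rfloor$ nodes. By Observation 2.2 (i) and (ii), at most $N(\lfloor\sqrt n\rfloor)$ bases have the same trace on $V\setminus Z$. The same bound follows for smaller sets $Z$.

Take $\beta$ from Proposition 5.2 and the corresponding $\gamma$ from Lemma 6.1. Comparing the two statements, we obtain an integer $n_1\ge4$ such that

$$N(n)\le n^\gamma\,N(\lfloor\sqrt n\rfloor)\qquad\text{for all }n\ge n_1.$$

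Put $\eta:=\max\{2\gamma,n_1\}$. For $2\le n<n_1$, we have $N(n)\le2^n\le n^\eta$. For $n\ge n_1$, induction gives $N(n)\le n^{\gamma+\eta/2}\le n^\eta$. □

**Example 6.3.** The exponent has to grow with both parameters. For $\mu,d\ge2$, split $V$ into $\mu-1$ sets $K$ of equal size and impose $\|x_K\|_0\le d-1$ on each. All circuits have size $d$, so the VC-dimension is at most $d$. Each $K$ contains at most one edge of a matching minor, so there is no $M_\mu$ minor. The number of bases is $\Theta(n^{(\mu-1)(d-1)})$.

## 7 Complexity

We now return to (CCLP). Even if the index sets have small VC-dimension, the circuits need not, as $U_\mu$ shows. For simple systems, balanced hypercliques are the only reason for this.

**Lemma 7.1.** *Fix $\mu$ and $d$. Let $\mathcal K$ be simple, with index sets of VC-dimension at most $d$, and suppose that $\mathcal H$ has no $U_\mu$ minor. Then the VC-dimension of $\mathcal H$ is bounded in terms of $\mu$ and $d$, and its circuits can be listed in polynomial time.*

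*Proof.* Suppose that some $(K,k)\in\mathcal K$ has $k\ge\mu$ and $|K|-k\ge\mu$. Choose disjoint $I,Z\subseteq K$ with $|I|=k-\mu$ and $|Z|=2\mu$. Since $\mathcal K$ is simple, a subset of $K$ is independent exactly if it has at most $k$ nodes. Hence, $\mathcal H(Z,I)$ is isomorphic to $U_\mu$, a contradiction.

Every circuit therefore has at most $\mu$ nodes or arises from an index set by deleting at most $\mu$ nodes. This gives the listing. It also shows that the circuits have at most $2(s+1)^{d+\mu}$ traces on $s$ nodes, which is less than $2^s$ for large $s$. □

The bases are the complements of the minimal transversals of $\mathcal C$, so the following result applies to them.

**Lemma 7.2** (Mary [16]). *For every fixed $d$, the minimal transversals of a hypergraph of VC-dimension at most $d$ can be listed in time polynomial in the size of the hypergraph and their number.*

**Theorem 7.3.** *Let $\mathfrak H$ be a minor-closed class of hypergraphs and let $d\ge1$. Consider the instances of (CCLP) for which $\mathcal K$ is simple, the index sets have VC-dimension at most $d$, and $\mathcal H\in\mathfrak H$.*

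*(i) Suppose that, for some $\mu$, neither $M_\mu$ nor $U_\mu$ belongs to $\mathfrak H$. Then these instances have $n^{O(1)}$ bases and can be solved in polynomial time. Moreover, $\overline{\operatorname{conv}(Q)}$ has an extended formulation of polynomial size, which can be constructed in polynomial time.*

*(ii) Otherwise, deciding feasibility of these instances is strongly $\mathcal{NP}$-hard. Moreover, there are instances of size polynomial in $n$ for which every extended formulation of the polytope $\operatorname{conv}(Q)$ has $2^{\Omega(\sqrt n)}$ inequalities.*

*Proof.* In case (i), Lemma 7.1 shows that all conflict hypergraphs in question belong to $\mathfrak F(\mu,d')$ for a fixed $d'$, and it lists their circuits. By Theorem 6.2, there are polynomially many bases, and Lemma 7.2 lists them in polynomial time. By (1.1), it suffices to solve one linear program per basis. The formulation of Balas [4] for the closed convex hull of the nonempty polyhedra $Q(B)$ gives the last claim.

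In case (ii), $\mathfrak H$ contains infinitely many matchings or infinitely many balanced hypercliques. Since it is minor-closed, it contains all $M_\mu$ or all $U_\mu$. Both have simple descriptions whose index sets have VC-dimension at most $1$. As in the usual reduction for complementarity problems [8], take variables $y,\bar y\in\mathbb R^\mu_+$ with $y_i+\bar y_i=1$ for all $i$. Under either system of cardinality constraints, exactly the points with $y\in\{0,1\}^\mu$ are feasible.

Given a graph on $\mu$ nodes, add $y_i+y_j\le1$ for each of its edges $\{i,j\}$. Then $\operatorname{conv}(Q)$ is affinely isomorphic to the stable set polytope of the graph. By Fiorini et al. [11], there are graphs for which every extended formulation of this polytope has $2^{\Omega(\sqrt\mu)}$ inequalities. Adding a lower bound on $\sum_i y_i$ turns feasibility into the stable set problem, which proves strong $\mathcal{NP}$-hardness. □

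Neither obstruction can be omitted, since no matching has a $U_2$ minor and no balanced hyperclique has an $M_2$ minor. If the circuits themselves have bounded VC-dimension, only the first one remains, because $U_\mu$ has VC-dimension $\mu-1$.

**Corollary 7.4.** *Let $\mathfrak H$ be a minor-closed class of hypergraphs of bounded VC-dimension, and let the constraints of (CCLP) be given by the circuits of some $\mathcal H\in\mathfrak H$. Then (CCLP) is solvable in polynomial time if $\mathfrak H$ omits some matching, and it is strongly $\mathcal{NP}$-hard otherwise.*

**Remark 7.5.** In case (i) of Theorem 7.3, independent set branching generates polynomially many nodes, since its tree has at most $2|\mathcal B|-1$ of them [12, Lemma 6.3]. Furthermore, the algorithm uses linearity only to optimize over a single $Q(B)$. It therefore also minimizes convex quadratic objectives in polynomial time.

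## 8 Conclusion

We classified the minor-closed classes of conflict hypergraphs on which (CCLP) is tractable, for simple systems whose index sets have bounded VC-dimension. Unless $\mathcal P=\mathcal{NP}$, polynomial solvability is equivalent to the exclusion of a matching and a balanced hyperclique. Without any complexity assumption, this exclusion is equivalent to a polynomial number of bases and to extended formulations of polynomial size.

Two questions remain open. First, the exponent $\eta(\mu,d)$ comes from a compactness argument and is not explicit, while Example 6.3 only forces $\eta\ge(\mu-1)(d-1)$. Second, we do not know whether the assumption on the VC-dimension can be dropped when the circuits are listed explicitly. This would follow for the count of bases from a bound $(n+|\mathcal C|)^{f(\mu)}$ for all hypergraphs without an $M_\mu$ minor, which our proof does not give.
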